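# Error Propagation in Large Margin Hierarchical Classification with Bounded Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each label is wrong with probability at most $\eta<1/2$, in a way that may depend on the input. For two linearly separable classes, error $\eta+\varepsilon$ is attainable in polynomial time. This paper studies the same question for a top-down classifier with linear decision functions and a positive margin. The governing quantity is the largest number $w$ of sibling comparisons along a path of the hierarchy. Let $N$ bound the dimension, the number of classes, the inverse margin and $1/\varepsilon$. We give a method with error $2\eta w+\varepsilon$ that runs in polynomial time when this error is polynomially small in $N$. At higher noise levels, error $\eta w+\varepsilon$ is attained in quasi-polynomial time. Conversely, for every hierarchy with $w=N^{o(1)}$ and every $\eta\ge N^{-O(1)}$, a statistical query algorithm of polynomial cost has worst-case error $\Omega(\min(\eta w,1))$. Thus, for such hierarchies and polynomially small noise, the optimal error of these algorithms is $\Theta(\eta w)$. This is $\Theta(\eta k)$ for $k$ flat classes and $\Theta(\eta\log k)$ for a balanced binary tree, although $\eta+\varepsilon$ is statistically attainable in both cases. For statistical query algorithms, the two-class guarantee fails already with three classes.

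**Keywords:** error propagation, margins, Massart noise, multi-class classification, statistical queries

## 1. Introduction

Labels taken from a large taxonomy are seldom all correct. A gene or a document is more likely to be misfiled when it is atypical, and the category it receives then depends on its features. Hierarchical classifiers are thought to be especially exposed to such mistakes, because a top-down prediction fails as soon as one decision on its path fails. This effect is called error propagation.

Wang, Shen and Pan (2011) proposed to train all nodes jointly, through a margin that compares each node on the correct path with its siblings. They attributed the benefit of a hierarchy to the small number of these comparisons, and supported this by comparing upper bounds on the estimation error. They left mislabeling for further study. We ask whether joint training can prevent error propagation under mislabeling, and whether the number of comparisons controls what can be achieved.

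We use the bounded noise model of Massart and Nédélec (2006), in which every label is correct with conditional probability at least $1-\eta$. Exhaustive search then has error $\eta+\varepsilon$ with polynomially many observations, for every hierarchy. The question is therefore computational.

Three lines of earlier work bear on it. The first concerns two classes. Diakonikolas, Gouleakis and Tzamos (2019) obtained error $\eta+\varepsilon$ in polynomial time for every input distribution; see also Chen et al. (2020) and Chandrasekaran et al. (2024). Statistical query algorithms cannot do much better, even when the Bayes error is small (Diakonikolas and Kane, 2022; Nasser and Tiegel, 2022). Diakonikolas, Kane, Manurangsi and Ren (2022) gave a cryptographic counterpart.

The second concerns flat multiclass classification. Diakonikolas, Ma, Ren and Tzamos (2025) proved statistical query hardness under class-conditional noise. In their examples one row of the confusion matrix is a mixture of the others, which cannot happen when $\eta<1/2$. Recent efficient algorithms restrict the input distribution (Diakonikolas, Iakovidis and Ma, 2026; Diakonikolas, Kane and Ma, 2026). Without such a restriction, minimizing a hinge loss guarantees error of order $\eta/\gamma$ at margin $\gamma$, which is vacuous once $\eta$ exceeds $\gamma$.

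The third concerns reductions to binary problems. The filter tree multiplies average binary regret by the depth, and error-correcting tournaments remove this factor (Beygelzimer, Langford and Ravikumar, 2009). These results require small regret on the induced problems, which is itself hard to achieve under bounded noise.

This article shows that error propagation is unavoidable for statistical query algorithms of polynomial cost, and that its size is set by the number $w$ of comparisons in the margin. At any fixed noise level and any fixed polynomial budget, a sufficiently large constant $w$ forces an error close to one. On the positive side, we give a method with error of order $\eta w$. It takes quasi-polynomial time in general and polynomial time when $\eta w$ is polynomially small. In the latter regime the upper and lower bounds agree up to a constant factor, provided that $w$ is subpolynomial in the problem size. We also show that no hierarchy with three or more leaves admits a polynomial statistical query algorithm with error $\eta+\varepsilon$.

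Section 2 states the model. Section 3 describes the method, and Section 4 gives the upper and lower bounds. Section 5 discusses their limits. Proofs are in the appendices.

## 2. Hierarchical Classification with Bounded Label Noise

Let $\mathcal H$ be a known rooted tree whose $k\ge2$ leaves are the classes. Every non-leaf node has between 2 and $b$ children. The input satisfies $X\in\mathbb R^q$ and $\|X\|_2\le1$. Each non-root node $j$ has a decision function $f_j(x)=\beta_j^Tx$ with $\|\beta_j\|_2\le1$. Intercepts are represented by a constant coordinate. The top-down rule starts at the root and repeatedly moves to the child with the largest $f_j(x)$.

The *path* of a leaf $y$ consists of $y$ and its non-root ancestors. The siblings of these nodes are the *rivals* of $y$. The subtrees of the rivals partition the leaves other than $y$. Following Wang, Shen and Pan (2011), define the margin

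$$u_{min}(f(x),y)=\min\{f_t(x)-f_j(x):\ t\text{ on the path of }y,\ j\in sib(t)\}.$$

It contains one comparison per rival. We write

$$w=w(\mathcal H)=\max_y\ \#\{\text{rivals of }y\}.$$

**Assumption A.** For some unknown $f$, the leaf $y^*(X)$ chosen by the top-down rule satisfies $u_{min}(f(X),y^*(X))\ge\gamma$ almost surely, where $0<\gamma\le1$.

**Assumption B.** Almost surely, $P(Y\ne y^*(X)\mid X)\le\eta$, where $0<\eta<1/2$.

Nothing else is assumed about the inputs or the wrong labels. The error of a classifier $d$ is $GE(d)=P(d(X)\ne Y)$, and $d$ need not be a linear top-down rule. The learner knows $\gamma$, $\eta$ and an accuracy $\varepsilon\in(0,1)$. In the upper bounds, $N$ is any number with $N\ge\max(q,k,1/\gamma,1/\varepsilon)$.

Rounding each $\beta_j$ to a $\gamma/3$-net preserves $y^*$. Minimizing the training error over the resulting finite class therefore gives error $\eta+\varepsilon$ with $N^{O(1)}$ observations, but takes exponential time. The two-class algorithms cannot simply be applied node by node. An observation mislabeled into the wrong subtree has an arbitrary label inside it, so the local problems need not have bounded noise.

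A *statistical query algorithm* (Kearns, 1998) adaptively chooses functions $Q(x,y)\in[-1,1]$ and receives $EQ(X,Y)$ up to an adversarial additive error, called the tolerance. It has *cost* $T$ if it makes at most $T$ queries, each with tolerance at least $1/T$. The model covers methods that use the data through approximate averages, such as gradients of a convex or nonconvex loss.

Our lower bounds place no limit on computation between queries. In our upper bounds, $T$ also bounds the number of arithmetic operations, including those needed to evaluate a query or the final classifier. By Hoeffding's inequality, such an algorithm can be run on $O(T^3\log(T/\delta))$ observations with failure probability $\delta$.

## 3. Proposed Method

The method maintains a probability vector $p(x)$ over the leaves. It corrects $p$ until the residual is uncorrelated with a list of polynomial tests. For a probability vector $p$ and a node $j$, let $p(j)$ be the total mass of the leaves below $j$. Let $p^*(x)$ be the conditional distribution of $Y$, and let $e_y$ be the $y$th unit vector.

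### 3.1 Residual Correction

Fix a degree $R$, a leaf-valued rule $\hat y(p)$, and maps $\psi_1,\dots,\psi_J$ from the probability simplex to $[-1,1]^k$. All are assumed computable in time polynomial in $k$. The *tests* are the functions

$$\phi(x,p)=e_{\hat y(p)}\qquad\text{and}\qquad \phi(x,p)=\mu(x)\psi_j(p),$$

where $\mu$ is a monomial of degree at most $R$.

Start with uniform $p(x)$. For every test, estimate

$$E\langle\phi(X,p(X)),\,e_Y-p(X)\rangle \tag{1}$$

to within $\tau$. If some estimate exceeds $2\tau$ in absolute value, add $\pm(\tau/k)\phi(x,p(x))$ to $p(x)$, using the sign of that estimate. Project onto the simplex and repeat. If no estimate is that large, return $d(x)=\hat y(p(x))$.

This iteration comes from multicalibration (Hébert-Johnson et al., 2018). The next lemma reduces its analysis to a pointwise inequality.

**Lemma 1** *Let $P_1,\dots,P_J$ be polynomials of degree at most $R$ whose coefficients have total absolute value at most $B$. They may depend on the unknown $f$. Suppose that, for some $E_0\ge0$, almost every $x$ and every $p$,*

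$$\sum_{j=1}^JP_j(x)\langle\psi_j(p),p^*(x)-p\rangle\ \ge\ I\big(p(\hat y(p))<1-E_0\big). \tag{2}$$

*Then, with $\tau=\varepsilon/(6B+6)$, the iteration returns $d$ with $GE(d)\le E_0+\varepsilon/2$. Its cost is polynomial in $(q+1)^R$, $J$, $B$, $k$ and $1/\varepsilon$.*

We use the hierarchy in two ways to obtain (2).

### 3.2 Comparisons in Groups

Fix $r\in\{1,\dots,w\}$, and put $g=\lceil w/r\rceil$ and $\eta'=\eta+\varepsilon/(2g)$. Define $\hat y(p)$ by descending from the root to a child of largest mass at every step. List the rivals of $\hat y(p)$ from top to bottom, with a fixed order among siblings. Cut the list into at most $g$ consecutive groups of size at most $r$.

If every group has mass at most $\eta'$, then $p(\hat y(p))\ge1-g\eta'$. Otherwise, let $G$ be the first group of larger mass, and call $(\hat y(p),G)$ the *cell* of $p$. The maps are

$$\psi_{c,y}(p)=I(p\text{ has cell }c)\,e_y .$$

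There are at most $k^2w$ of them.

For the analysis, adjoin to $G$ the path nodes that are siblings of its members, and consider all sibling pairs in the resulting set. There are $m\le r\min(r,b)$ pairs. An *outcome* $\sigma$ names a winner in each pair. Let $E_\sigma$ be the set of leaves below a node that loses at least once.

**Lemma 2** *If $(g+1)\eta'<1$ and $p$ has cell $(\hat y,G)$, then $p(E_\sigma)>\eta'$ for every outcome $\sigma$.*

The outcome determined by $f(x)$ never eliminates $y^*(x)$, so it eliminates $p^*(x)$-mass at most $\eta$. We expose this discrepancy through Newman's (1964) rational approximation. Clearing denominators in this way goes back to Beigel, Reingold and Spielman (1995), and was used for large margin learning by Klivans and Servedio (2008).

### 3.3 Comparisons at the First Ambiguous Node

At low noise, a much smaller degree suffices. Put $\theta=2\eta+\varepsilon/(2w)$ and suppose that $\theta(w+1)<1$. Call a node *heavy* if its mass exceeds $\theta$. Descend from the root as long as the current node has exactly one heavy child. A non-leaf node on this walk always has a heavy child, since otherwise the total mass would be at most $\theta(w+1)$.

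If the walk reaches a leaf, call it $\hat y(p)$. Its mass is at least $1-\theta w$, and we set $S=\emptyset$.

Otherwise, the walk stops at a node with a set $S$ of at least two heavy children. Choose $\hat y(p)$ by any fixed rule. The set $O$ of leaves not below $S$ has $p(O)\le\theta w$.

Let $\mathbf 1_i$ indicate the leaves below node $i$, and let $\mathbf 1_O$ indicate $O$. The maps, indexed by nodes $i,j,i',j'$, are

$$I(i,j,i',j'\in S)\,p(j)\mathbf 1_i,\qquad I(i',j'\in S)\mathbf 1_O,\qquad I(S\ne\emptyset)\mathbf 1_O. \tag{3}$$

There are $O(k^4)$ of them.

## 4. Statistical Learning Theory

### 4.1 Upper Bounds

The first result trades computation for accuracy.

**Theorem 1** *Suppose that Assumptions A and B hold, $1\le r\le w$, and $(\lceil w/r\rceil+1)\eta+\varepsilon<1$. The method of Section 3.2 returns $d$ with*

$$GE(d)\le\eta\lceil w/r\rceil+\varepsilon$$

*at cost $N^{O(r\min(r,b)\log(2/\gamma)\log(2w/\varepsilon))}$.*

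With $r=1$, this gives error $\eta w+\varepsilon$ at quasi-polynomial cost. With $r=w$, it gives $\eta+\varepsilon$ whenever $2\eta+\varepsilon<1$. The latter cost is still quasi-polynomial for a balanced tree of bounded degree.

**Theorem 2** *Suppose that Assumptions A and B hold and $\rho=2\eta w+\varepsilon\le2^{-11}$. The method of Section 3.3 returns $d$ with*

$$GE(d)\le2\eta w+\varepsilon$$

*at cost $N^{O(\log N/\log(1/\rho))}$. In particular, the cost is $N^{O(1/a)}$ when $\rho\le N^{-a}$.*

The constant $a>0$ may be arbitrarily small. Polynomial time is therefore possible at noise levels far above the margin, where the hinge loss bound is vacuous.

### 4.2 Lower Bounds

The factor $w$ is not particular to our method.

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. Let $\mathcal H$ be any hierarchy, $0<\eta<1/2$, and let $L\ge3$ and $N\ge(2w)^{CL\log L}$ be integers. Put $T=N^{cL/\log L}$. For every statistical query algorithm of cost $T$, there are a distribution satisfying Assumptions A and B with $q=1/\gamma=N$, and valid answers to its queries, such that*

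$$E\,GE(d)\ \ge\ \frac{\eta w}{3L^2+\eta w}-\frac2T .$$

The expectation is over the algorithm's internal randomness. Theorems 2 and 3 determine the optimal order of the error at low noise.

**Corollary 1** *Fix $a>0$. Let $N\to\infty$ with $q=1/\gamma=N$, $\eta=N^{-a}$, $k\le N$ and $w=N^{o(1)}$. Under Assumptions A and B, error $3\eta w$ is attainable at polynomial cost. For every $A>0$ there is $c'=c'(a,A)>0$ such that, for large $N$, every statistical query algorithm of cost $N^A$ has worst-case expected error at least $c'\eta w$.*

Theorem 3 exceeds $\eta$ only when $w$ is large. The next theorem treats small hierarchies.

**Theorem 4** *For every $A>0$ there are $\alpha>0$ and $N_0$ such that the following holds. Let $\mathcal H$ have at least three leaves, $0<\eta<1/2$ and $N\ge N_0$. Under Assumptions A and B with $q=1/\gamma=N$, every statistical query algorithm of cost $N^A$ has worst-case expected error at least $(1+\alpha)\eta-2N^{-A}$.*

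Fix such a hierarchy and a noise level. Theorem 4 rules out error $\eta+\varepsilon$ at cost $F(\varepsilon)(q/\gamma)^{O(1)}$, for any function $F$. Hence the polynomial two-class guarantee does not extend, within this model, to any larger hierarchy. This includes the flat three-class problem.

### 4.3 Theoretical Examples

**Low noise:** Take $\eta=N^{-a}$ and $k=N^{o(1)}$. Corollary 1 gives the following optimal errors for statistical query algorithms of polynomial cost. Each row refers to data satisfying Assumptions A and B for that hierarchy.

| Hierarchy | Sibling pairs | $w$ | Optimal error |
|---|---|---|---|
| Flat | $k(k-1)/2$ | $k-1$ | $\Theta(\eta k)$ |
| Binary, of depth $k-1$ | $k-1$ | $k-1$ | $\Theta(\eta k)$ |
| Complete $b$-ary | $b(k-1)/2$ | $(b-1)\log_bk$ | $\Theta(\eta\, b\log_bk)$ |
| Complete binary | $k-1$ | $\log_2k$ | $\Theta(\eta\log k)$ |

The entropy bound of Wang, Shen and Pan (2011) uses the total number of sibling pairs, which does not distinguish the two binary trees. Tolerance to noise depends instead on the comparisons along one path.

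**Constant noise:** Take $\eta=0.01$ and any exponent $A$. Choose $L$ with $cL/\log L\ge A$, and fix any hierarchy with $w\ge30000L^2$. For large $N$, every statistical query algorithm of cost $N^A$ has worst-case expected error above $0.99$. Yet every label is correct with conditional probability at least $0.99$.

## 5. Discussion

Under bounded noise, error propagation is a computational effect. Exhaustive search avoids it, whereas statistical query algorithms of polynomial cost do not, whether they train the nodes separately or jointly. In the regime of Corollary 1, its size is proportional to the number of comparisons in the hierarchical margin.

Several questions are not settled here. At a constant noise level, our upper bounds take quasi-polynomial time, and we do not know whether error $O(\eta w)+\varepsilon$ is attainable in polynomial time. The exponents in Theorems 1 and 3 do not match. Our classifier is not itself a linear top-down rule. Finally, the lower bounds concern statistical query algorithms only. The example behind Theorem 3 contains a parity that Gaussian elimination can exploit, so an extension to all efficient algorithms would need a different example.

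## Appendix A.

The lower bounds use two auxiliary lemmas. The first is the standard second moment argument for statistical queries (Blum et al., 1994).

**Lemma 3** *Let $T\ge3$. Let $P_\circ$ be a distribution under which $Y$ is independent of $X$ and has law $\pi$. Let $s$ be a random index, and suppose that every query satisfies*

$$E_s(E_{P_s}Q-E_{P_\circ}Q)^2\le T^{-6}.$$

*Let $P'_s$ be within total variation distance $1/(4T)$ of $P_s$. Then every algorithm of cost $T$ has expected error at least $1-\max_y\pi_y-2/T$ on some $P'_s$, for some valid answers.*

The second lemma gives two distributions that are both nearly uniform to statistical queries and that overlap only rarely. The idea of confining noise to a rare region comes from the two-class lower bounds of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022). Diakonikolas, Kane, Ren and Sun (2022) gave a discrete version. We need a margin and explicit density ratios, so we give a direct construction.

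For $x\in\mathbb Z_3^n$, let $t(x)$ be the number of zero coordinates. Densities and Fourier coefficients are taken with respect to the uniform distribution.

**Lemma 4** *There is an absolute constant $D_0$ such that the following holds for integers $L\ge3$ and $D\ge D_0$. Put $n=3LD$ and $t_0=LD$. There are probability densities $g_0(t(x))$ and $g_1(t(x))$, both at most 3, such that:*

*(a) their nontrivial Fourier coefficients have modulus at most $e^{-LD/3}$;*

*(b) at even $t$, $g_0(t)=0$, and $g_1(t)=0$ unless $|t-t_0|\le3D$;*

*(c) at odd $t$, $g_0(t)>0$ and $g_1(t)/g_0(t)\le2$, and this ratio is at most $e^{-D/4}$ when $|t-t_0|\le D$.*

Both lower bounds use the following embedding. Choose a leaf $y_0$ with rivals $j_1,\dots,j_w$, and a leaf $y_i$ below each $j_i$. Given functions $z_1,\dots,z_w$, assign score 0 to the path of $y_0$ and score $z_i$ to $j_i$. Strictly below $j_i$, assign score 1 to the nodes leading to $y_i$ and score 0 to the others. The top-down rule returns $y_0$ if all $z_i$ are negative. If it enters $j_i$, it returns $y_i$.

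## Appendix B.

**Proof of Lemma 1:** At an update, the true value of (1) has the estimated sign and magnitude at least $\tau$. Projection does not increase the distance to $p^*(x)$, and $\|\phi\|_2^2\le k$. Hence $E\|p(X)-p^*(X)\|_2^2$ decreases by at least

$$2\tau^2/k-k(\tau/k)^2=\tau^2/k.$$

It starts at no more than 2, so there are at most $2k/\tau^2$ updates. The value $p(x)$ is computed by replaying them. This proves the cost bound.

At termination, every quantity (1) has magnitude at most $3\tau$. Put $p=p(X)$ in (2), expand into monomials and take expectations. This shows that $p(X)$ gives its predicted leaf mass less than $1-E_0$ with probability at most $3\tau B$. The test $e_{\hat y(p)}$ then gives

$$GE(d)\le E_0+3\tau B+3\tau=E_0+\varepsilon/2.\qquad\square$$

**Proof of Lemma 2:** If no path node loses, every member of $G$ loses, and the claim follows.

Otherwise, let $t$ be the highest path node that loses. All members of $G$ at higher levels lose. Among the members that are siblings of $t$, at most one is undefeated. Let $p_0$ be its mass, with $p_0=0$ if there is none. The choice of $\hat y$ gives $p_0\le p(t)\le p(E_\sigma)$.

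If $G$ has no member deeper than $t$, the subtrees of $t$ and of the members of $G$ are disjoint. Thus

$$p(E_\sigma)\ge p(G)-p_0+p(t)>\eta'.$$

If $G$ has a deeper member, every rival at or above the level of $t$ belongs to $G$ or to an earlier group. The earlier groups have total mass at most $(g-1)\eta'$. Therefore

$$2p(E_\sigma)\ge p(E_\sigma)+p_0\ge1-(g-1)\eta'>2\eta'.\qquad\square$$

**Proof of Theorem 1:** Put $\alpha=\varepsilon/(2g)$. The hypothesis implies $(g+1)\eta'<1$. Fix a cell, with its $m$ pairs. Let $M=\lceil\log_2(1/\gamma)\rceil$, $\ell=\lceil\log_9(2m/\alpha)\rceil$, and

$$A(z)=\prod_{i=0}^M(z+2^{-i})^{2\ell}.$$

For $z\in[\gamma,2]$, every ratio $|z-2^{-i}|/(z+2^{-i})$ is at most 1. One of them is at most $1/3$, because some $2^{-i}$ lies in $[z/2,z]$. Hence $A(-z)\le9^{-\ell}A(z)$ on this interval. Also, $A(z)+A(-z)\ge A(0)$ for all real $z$.

For an outcome $\sigma$, define

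$$W_\sigma(x)=\prod_{i\text{ beats }j\text{ in }\sigma}A(f_i(x)-f_j(x)),\qquad W=\sum_\sigma W_\sigma .$$

The sum factors over the pairs. Therefore $W\ge A(0)^m$, and the winners of the pairs are independent under the weights $W_\sigma/W$.

By Assumption A, a node on the path of $y^*(x)$ loses any given comparison with probability at most $9^{-\ell}$. So $y^*(x)\in E_\sigma$ with probability at most $m9^{-\ell}\le\alpha/2$. By Assumption B, the weighted average of $p^*(x)(E_\sigma)$ is at most $\eta+\alpha/2$. Lemma 2 now gives, for every $p$ in the cell,

$$\sum_\sigma W_\sigma(x)\big[p(E_\sigma)-p^*(x)(E_\sigma)\big]\ge\frac\alpha2A(0)^m.$$

Thus (2) holds with $E_0=g\eta'=g\eta+\varepsilon/2$ and

$$P_{c,y}=-\frac{2}{\alpha A(0)^m}\sum_{\sigma:\,y\in E_\sigma}W_\sigma .$$

If $p$ has no cell, both sides of (2) are zero.

The degree $2\ell(M+1)m$ is at most some $R=O(r\min(r,b)\log(2/\gamma)\log(2w/\varepsilon))$. Each affine factor has coefficients of total absolute value at most $2\sqrt q+1$, and $A(0)^m\ge(\gamma/2)^R$. Hence $B=N^{O(R)}$, and Lemma 1 applies. $\square$

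**Proof of Theorem 2:** Put

$$\lambda=(192\theta w)^{-1/3},\qquad M=\lceil\log(2k/\gamma)/\log\lambda\rceil.$$

Since $\varepsilon/2\le\theta w\le\rho\le2^{-11}$, we have $2\le\lambda\le N$, $\theta(w+1)<1$ and $M=O(\log N/\log(1/\rho))$.

*Step 1: a coarse rational approximation to $|z|$.* For $0\le i\le2M$, let $c_i=\lambda^{-i^2}(|z|/\gamma)^i$. Define

$$u(z)=\sum_{i\text{ odd}}c_i/|z|,\qquad v(z)=\sum_{i\text{ even}}c_i.$$

Both are even polynomials, nondecreasing in $|z|$, with $u\ge1/(\lambda\gamma)$ and $v\ge1$. For $0<i<2M$,

$$c_i=\lambda\sqrt{c_{i-1}c_{i+1}}\le\lambda(c_{i-1}+c_{i+1})/2.$$

Summing over odd $i$ gives

$$|z|u(z)\le\lambda v(z). \tag{4}$$

Summing over interior even $i$ bounds their total by $\lambda|z|u(z)$. Moreover, $c_0\le\lambda\gamma u(z)$, and $c_{2M}\le c_{2M-1}\le|z|u(z)$ for $|z|\le2$. Consequently,

$$v(z)\le3\lambda\Delta u(z)\qquad\text{if }\max(|z|,\gamma)\le\Delta\le2. \tag{5}$$

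*Step 2: the range of the heavy scores.* Fix $p$ with $S\ne\emptyset$, and fix $x$. Write $z_{ij}=f_i(x)-f_j(x)$ and $\Delta=\max_{i,j\in S}|z_{ij}|$. Set

$$U=\sum_{i,j\in S}z_{ij}^{2M}u(z_{ij}),\qquad V=\sum_{i,j\in S}z_{ij}^{2M}v(z_{ij}),\qquad V'=4\theta\lambda^2(V+\gamma^{2M}).$$

Since $\lambda^{2M}\ge k^2$, the pairs with $|z_{ij}|<\Delta/\lambda$ contribute at most $\Delta^{2M}u(\Delta)$ to $U$. The remaining pairs thus contribute at least $U/2$. Applying (4) to them gives $U\Delta\le2\lambda^2V$, so

$$V'\ge2\theta U\Delta. \tag{6}$$

If $\Delta\ge\gamma$, then $\gamma^{2M}\le V$, and (5) gives

$$V'\le24\theta\lambda^3U\Delta=U\Delta/(8w). \tag{7}$$

*Step 3: the pointwise inequality.* For $i\in S$, let $h_i=\sum_{j\in S}p(j)z_{ij}$. Then $|h_i|\le\Delta$ and $\sum_{i\in S}p(i)h_i=0$. Writing $p^*$ for $p^*(x)$, consider

$$\Phi=\Big\langle U\sum_{i\in S}h_i\mathbf 1_i+V'\mathbf 1_O,\ p^*-p\Big\rangle=U\sum_{i\in S}p^*(i)h_i+V'\big(p^*(O)-p(O)\big).$$

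Suppose first that $y^*(x)$ lies below $i\in S$. By Assumption A, $f_i(x)$ is the largest score in $S$ and $\Delta\ge\gamma$. All nodes of $S$ are heavy, so $h_i\ge\theta\Delta$. Assumption B, (7) and $p(O)\le\theta w$ yield

$$\Phi\ge U\Delta\big((1-\eta)\theta-\eta-\theta/8\big)\ge\frac{\theta U\Delta}8\ge\frac{\theta\gamma^{2M}}{8\lambda}.$$

Suppose next that $y^*(x)\in O$. Then $p^*(O)-p(O)\ge1-\eta-\theta w\ge1/2$. By (6) and $\eta\le\theta/2$,

$$\Phi\ge-\eta U\Delta+V'/2\ge V'/4\ge\theta\gamma^{2M}.$$

Expanding $U$, $V'$ and $h_i$ writes $\Phi$ as a combination of the maps (3). Its polynomial coefficients do not depend on $p$ and have degree at most $4M$. The combination vanishes when $S=\emptyset$. After division by $\theta\gamma^{2M}/(8\lambda)$, it satisfies (2) with $E_0=\theta w$ and $B=N^{O(M)}$. Lemma 1 gives error at most $\theta w+\varepsilon/2=2\eta w+\varepsilon$. $\square$

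**Proof of Lemma 3:** Answer a query by its $P_\circ$-mean whenever this is valid, and by its true mean otherwise. Fix the algorithm's randomness, and consider the run in which all answers are $P_\circ$-means. Its queries, together with the error function of its output, are at most $T+1$ functions that do not depend on $s$.

By Chebyshev's inequality, all their $P_s$-means are within $1/(2T)$ of their $P_\circ$-means, except with probability $4(T+1)T^{-4}\le1/T$. Passing to $P'_s$ changes each mean by at most $1/(2T)$. Outside the exceptional event, this run is therefore the actual run, and its error is at least $1-\max_y\pi_y-1/T$. Averaging over $s$ and the randomness proves the claim. $\square$

**Proof of Lemma 4:** Let $Z+D$ have the binomial distribution with parameters $2D$ and $1/2$. For $t\in\mathbb Z$, put

$$a(t)=P(|t-t_0+Z|\le2D).$$

Then $0\le a\le1$, with $a=1$ for $|t-t_0|\le D$ and $a=0$ for $|t-t_0|>3D$. Its sum is $4D+1$, and its Fourier transform on $\mathbb Z$ satisfies $|\hat a(\omega)|\le(4D+1)\cos^{2D}(\omega/2)$.

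Let $\hat\kappa$ be even and $2\pi$-periodic, equal to 1 on $[0,\pi/3]$, equal to $-1$ on $[2\pi/3,\pi]$, and linear in between. Its inverse transform $\kappa$ is real and summable. It is supported on odd integers because $\hat\kappa(\omega+\pi)=-\hat\kappa(\omega)$. Fourier inversion gives

$$|a*\kappa-a|\le\delta:=2(4D+1)(3/4)^D.$$

Let $a_e$ equal $a$ at even integers and zero at odd integers. Put $h=a_e-a_e*\kappa$. Then $h=a$ at even integers and $h=-a*\kappa$ at odd integers. Its transform vanishes on $[-\pi/3,\pi/3]$ and has modulus at most $2(4D+1)$. Define

$$\tilde g_0(t)=1-(-1)^t,\qquad \tilde g_1(t)=\tilde g_0(t)+\frac{2h(t)}{1+\delta}.$$

These functions satisfy (b) and take values in $[0,2]$ at even $t$. At odd $t$, the ratio $\tilde g_1/\tilde g_0=1-(a*\kappa)/(1+\delta)$ lies in $[0,1+\delta]$. It is at most $2\delta$ where $a=1$.

Every Fourier coefficient of $x\mapsto e^{i\omega t(x)}$ on $\mathbb Z_3^n$ is a product of $n$ factors, each equal to $(2+e^{i\omega})/3$ or $(e^{i\omega}-1)/3$. For $\pi/3\le|\omega|\le\pi$, its modulus is at most $(\sqrt7/3)^n\le e^{-n/8}$.

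Both $\tilde g_0-1$ and $\tilde g_1-1$ are superpositions of these functions, with total absolute weight at most $1+4(4D+1)\le21D$. All their coefficients, including their means, are thus at most $21De^{-n/8}$ in modulus.

Divide $\tilde g_0$ and $\tilde g_1$ by their means. For $D$ above an absolute constant, $4\delta\le e^{-D/4}$ and $42De^{-n/8}\le e^{-n/9}=e^{-LD/3}$. All the stated bounds follow. $\square$

**Proof of Theorem 3:** Let $D\ge\max(D_0,3L\log(6w))$, to be fixed below. Take $n,t_0,g_0,g_1$ from Lemma 4.

*Step 1: the distributions.* Let $x=(x_1,\dots,x_w)\in(\mathbb Z_3^n)^w$. Let $s$ be uniform on the same group, and write $t_i=t(x_i-s_i)$. Put $\zeta=\eta/(3L^2)$, and give the labels $y_0,\dots,y_w$ the law

$$\pi=\frac{(1,\zeta,\dots,\zeta)}{1+w\zeta}.$$

Under $P_s$, the blocks are independent given the label. Given $y_0$, block $j$ has density $g_0(t_j)$ for every $j$. Given $y_i$ with $i\ge1$, block $i$ has density $g_1(t_i)$ instead. Under $P_\circ$, $x$ is uniform and independent of the label.

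Each conditional density is a translate by $s$ of a fixed density, whose nontrivial Fourier coefficients are at most $e^{-LD/3}$ in modulus. Parseval's identity for each label, followed by the triangle inequality, gives

$$\big\{E_s(E_{P_s}Q-E_{P_\circ}Q)^2\big\}^{1/2}\le e^{-LD/3}. \tag{8}$$

Call block $i$ *atypical* if $|t_i-t_0|>D$. Its density is at most 3. By Hoeffding's inequality, it is atypical with conditional probability at most $6e^{-2D/(3L)}$. More than $L^2$ blocks are therefore atypical with probability at most

$$\big(6we^{-2D/(3L)}\big)^{L^2}\le e^{-LD/3}. \tag{9}$$

Let $P'_s$ be $P_s$ conditioned on having at most $L^2$ atypical blocks. This event depends only on $x$ and $s$, so the conditional law of $Y$ given $x$ is unchanged.

*Step 2: bounded noise.* Let $F$ be the set of even integers within $3D$ of $t_0$. By Lemma 4(b), at most one $t_i$ is even. If $t_i$ is even, then $t_i\in F$ and the label is $y_i$ with certainty.

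If all $t_i$ are odd, Lemma 4(c) bounds the conditional odds against $y_0$ by

$$\zeta\sum_{i=1}^w\frac{g_1(t_i)}{g_0(t_i)}\le\zeta(2L^2+we^{-D/4})\le3L^2\zeta=\eta.$$

Thus Assumption B holds for the rule that returns $y_i$ when $t_i\in F$ and $y_0$ otherwise.

*Step 3: linear scores with a margin.* Let $M=|F|\in\{3D,3D+1\}$, and let $m_0$ be the minimum of $\prod_{l\in F}|t-l|$ over odd $t$. Each positive distance occurs at most twice, so $m_0\ge M!/2^M\ge(M/2e)^M$. The polynomial

$$P(t)=1-2m_0^{-2}\prod_{l\in F}(t-l)^2$$

equals 1 on $F$ and is at most $-1$ at odd integers. Its degree is $R=2M\le n$, and $|P|\le1+2(2eL)^{2M}$ on $[0,n]$. In the expansion $P(t)=\sum_{j\le R}a_j\binom tj$, the coefficient $a_j$ is the $j$th forward difference at zero. Hence $|a_j|\le L^{O(D)}$.

As covariates, use the indicators $I((x_i)_J=\xi)$ for every block $i$, every coordinate set $J$ with $|J|\le R$, and every $\xi\in\mathbb Z_3^J$. They determine $x$ and include a constant. Their number is at most $w(3en/R)^R=L^{O(D)}$, since $w\le e^D$. Moreover,

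$$\binom{t_i}{j}=\sum_{|J|=j}I\big((x_i)_J=(s_i)_J\big).$$

So $z_i=P(t_i)$ is linear in the covariates, with coefficients of size $L^{O(D)}$.

The embedding of Appendix A realizes the rule of Step 2 with margin at least 1. Normalize the covariates and weights to have norm at most 1. The dimension and the inverse margin are then at most $L^{C_1D}$, for an absolute constant $C_1$.

*Step 4: choice of $D$.* Take $D=\lfloor\log N/(C_1\log L)\rfloor$, and pad the covariates with zeros to dimension $N$. Let $c=1/(18C_1)$. For a large absolute $C$, the hypothesis on $N$ ensures the initial condition on $D$, and also $3\le T\le e^{LD/9}$. By (8) and (9), Lemma 3 applies. Finally,

$$1-\max_y\pi_y=\frac{w\zeta}{1+w\zeta}=\frac{\eta w}{3L^2+\eta w}.\qquad\square$$

**Proof of Corollary 1:** Apply Theorem 2 with $\varepsilon=\eta w$ and size parameter $N^{\max(1,a)}$. Since $\rho=N^{-a+o(1)}$, the cost is polynomial.

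For the converse, fix $L$ with $cL/\log L\ge A+a+1$. Theorem 3 applies for large $N$ because $w=N^{o(1)}$. It gives expected error at least $\eta w/(3L^2+1)-2\eta/N$. $\square$

**Proof of Theorem 4:** Put $R=\lceil6A\rceil+2$. Let $a$ exceed the largest node of the $(R+1)$-point Gaussian quadrature rule for the standard normal law. This rule has positive weights and is exact up to degree $2R+1$. For an integer $m$, put

$$t_0=\lceil(m+a\sqrt m)/2\rceil,\qquad \Gamma=\{0,\dots,m\}^2,\qquad \Gamma_0=\{0,\dots,t_0-1\}^2.$$

*Step 1: two polynomial facts.* For sufficiently large $m$:

(i) Every nonzero polynomial of degree at most $R$ that is nonnegative on $\{0,\dots,t_0-1\}$ has positive mean under the binomial law with parameters $m$ and $1/2$.

(ii) No nonzero bivariate polynomial of degree at most $R$ is nonnegative on $\Gamma_0$ and nonpositive on $\Gamma\setminus\Gamma_0$.

Suppose that one of these fails for infinitely many $m$. Standardize each variable by $t\mapsto(2t-m)/\sqrt m$, normalize the coefficient vectors, and pass to a nonzero limit $P$.

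In case (i), $P\ge0$ on $(-\infty,a]$. Its normal mean is nonpositive, because the standardized binomial moments converge. Hence $P$ vanishes at all $R+1$ quadrature nodes, a contradiction.

In case (ii), $P(u,v)\ge0$ on the quadrant $\{u<a,\ v<a\}$, and $P\le0$ outside its closure. We argue as in Minsky and Papert (1969). Write $P=(u-a)^jP_1$ with $P_1(a,\cdot)\not\equiv0$. Crossing the line $u=a$ at some $v<a$ with $P_1(a,v)\ne0$ shows that $j$ is odd. Crossing it at some $v>a$ with $P_1(a,v)\ne0$ shows that $j$ is even. This is again a contradiction.

Fix $m$ satisfying (i), (ii) and $R<t_0\le m$.

*Step 2: three laws with equal moments.* Stiemke's (1915) theorem states that a finite list of real vectors has a vanishing combination with strictly positive coefficients, unless some linear functional is nonnegative on all of them and positive on one.

Apply it to the moment vectors of $0,\dots,t_0-1$ together with the negative of the binomial moment vector. By (i), some probability measure $\mu$ with support exactly $\{0,\dots,t_0-1\}$ matches the binomial moments up to degree $R$.

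Apply it next to the moment vectors of the points of $\Gamma$, negated outside $\Gamma_0$. By (ii), some signed measure $\sigma$ is positive on $\Gamma_0$, negative elsewhere, and annihilates all polynomials of degree at most $R$.

Since $k\ge3$, we have $w\ge2$. Use the embedding of Appendix A with

$$z_1=t_1-t_0+\tfrac13,\qquad z_2=t_2-t_0+\tfrac23,\qquad z_i=-1\quad(i>2).$$

It has margin at least $1/3$. It returns $y_0$ on $\Gamma_0$, and divides the rest of $\Gamma$ into regions $\Gamma_1$ and $\Gamma_2$ labeled $y_1$ and $y_2$.

Let $\sigma_i$ be the restriction of $-\sigma$ to $\Gamma_i$, for $i=1,2$. No nonzero polynomial of degree at most $R$ vanishes on $\Gamma_0$. So some signed measure $\xi_1$ on $\Gamma_0$ has the same moments as $\sigma_1$ up to that degree. Then $\xi_2=\sigma|_{\Gamma_0}-\xi_1$ has the same moments as $\sigma_2$. For small $\delta>0$,

$$\mu_0=\mu\otimes\mu,\qquad \mu_i=\mu_0+\delta(\sigma_i-\xi_i),\quad i=1,2,$$

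are probability measures with equal moments up to degree $R$. On $\Gamma_0$,

$$\mu_1+\mu_2=2\mu_0-\delta\sigma\le\frac{2\mu_0}{1+3\alpha}$$

for some $\alpha\in(0,1/3]$ depending only on $A$.

Give the labels $y_0,y_1,y_2$ probabilities proportional to $(1,\zeta,\zeta)$, where $2\zeta=(1+3\alpha)\eta/(1-\eta)$. Given $y_i$, draw $(t_1,t_2)$ from $\mu_i$. The label is always correct outside $\Gamma_0$. Inside $\Gamma_0$, the odds against $y_0$ are at most $\eta/(1-\eta)$. So Assumption B holds. Since $\zeta<1$,

$$1-\max_y\pi_y=\frac{(1+3\alpha)\eta}{1+3\alpha\eta}\ge(1+\alpha)\eta. \tag{10}$$

*Step 3: hiding the counts.* Represent each $t_i$ by a uniformly random string in $\{\pm1\}^m$ with $t_i$ positive entries, independently given the counts. Given the counts, the mean of a product of at most $R$ of these bits is a polynomial of degree at most $R$ in $(t_1,t_2)$. Hence, given any label, the Fourier coefficients of orders $1,\dots,R$ of the $2m$ bits vanish, as they do under the uniform law.

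Let $n=\lfloor(N-1)/(2m)\rfloor$. Form an array with $2m$ rows of $n$ signs. A uniform index $s\in\{1,\dots,n\}^{2m}$ selects one position in each row. Place the $2m$ bits there, and fill the other positions with independent uniform signs. This defines $P_s$.

Append a constant, pad to dimension $N$, and normalize. The scores are linear, with margin at least $1/(6m\sqrt N)$. This is at least $1/N$ for large $N$.

For a set $I$ of rows, the $n^{|I|}$ choices of $s_I$ give distinct characters of the array. By Parseval's identity, the corresponding coefficient of $Q(\cdot,y)$ has mean square at most $n^{-|I|}$. Only sets with $|I|>R$ contribute to the difference from the law $P_\circ$ under which the array is uniform and independent of the label. Therefore

$$\big\{E_s(E_{P_s}Q-E_{P_\circ}Q)^2\big\}^{1/2}\le4^mn^{-R/2}\le N^{-3A}$$

for large $N$. Lemma 3, with $P'_s=P_s$ and $T=N^A$, and (10) complete the proof. $\square$
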